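\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Dp}{D_{\mathrm{patch}}}

\title{The Price of the Stabilizing Constant in Batch Normalization:\\
Lower Bounds for Linear Models and Two-layer Linear Convolutional Neural Networks}
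\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Zou, Li and Gu (2023) showed that batch normalization drives gradient descent to a \textit{uniform margin classifier}, with the margin discrepancy vanishing at rate $\exp(-\Omega(\log^2t))$. Their model omits the constant $\eps$ that batch normalization adds to the variance. We prove that the fast rate does not survive any $\eps>0$. The limit is unchanged, but outside explicit degenerate cases the discrepancy is $\Theta(\eps/\log^4t)$ for linear models and $\Theta(\eps/\log^2t)$ for two-layer, single-filter linear convolutional networks. We compute both leading constants. Other smoothings of the denominator help little: over all strictly monotone smoothings, the suprema of the attainable exponents of $1/\log t$ are exactly $6$ and $4$. The slowdown also affects generalization. On the learning problem that Cao et al.\ use to show the benefit of uniform margins, a fixed $\eps>0$ raises the number of small gradient steps needed to fit the data and generalize from $\mathrm{poly}(d)$ to $\exp(\Omega(\sqrt d))$.
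\end{abstract}

\section{Introduction}

Batch normalization (BN) divides the output of a neuron by its standard deviation over a batch, and multiplies the result by a trainable scale \citep{ioffe2015}. Much of its theory starts from the observation that the output is then unchanged when the weights are rescaled. This invariance underlies the analyses of automatic learning rate tuning \citep{arora2019} and of accelerated convergence in linear models \citep{cai2019,kohler2019}.

The invariance also underlies what is known about the \textit{implicit bias} of BN. Without BN, logistic regression on separable data approaches the maximum margin direction at rate $1/\log t$ \citep{soudry2018}. \citet{cao2023} found that BN changes both the limit and the speed. In linear models, gradient descent equalizes the margins of all training examples. In single-filter linear convolutional neural networks (CNNs), it equalizes the margins of all patches. In both cases the mean squared difference of the margins, called the \textit{margin discrepancy}, decays as $\exp(-\Omega(\log^2t))$, which is faster than every power of $t$. They also gave learning problems on which the patch-wise uniform margin classifier generalizes better than the maximum margin classifier.

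However, BN is not exactly scale invariant. Its original definition and its standard implementations add a constant $\eps>0$, typically $10^{-5}$, to the variance. In this paper we ask how much of the theory of \citet{cao2023} holds when this constant is kept. For centered training data $\{(x_i,y_i)\}_{i=1}^n$, the two models become
\begin{align*}
f(w,\gamma,x)=\frac{\gamma\,\la w,x\ra}{\sqrt{\frac1n\sum_{i}\la w,x_i\ra^2+\eps}},\qquad
g(w,\gamma,x)=\frac{\gamma\sum_{p=1}^P\la w,x^{(p)}\ra}{\sqrt{\frac1{nP}\sum_{i,p}\la w,x_i^{(p)}\ra^2+\eps}},
\end{align*}
where $x^{(p)}$ is the $p$-th patch of $x$. Both $w$ and $\gamma$ are trained by gradient descent on the logistic loss. Our results can be summarized as follows.

\begin{theorem}[Simplification of Theorems~\ref{thm:linear}, \ref{thm:cnn} and \ref{thm:example}]
Fix $\eps\in(0,1]$, and suppose that a uniform margin classifier exists (patch-wise, in the case of $g$). Gradient descent converges to it if $\gamma^{(0)}=1$ and both $\|w^{(0)}\|_2$ and the learning rate are small. Moreover:
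\begin{enumerate}[leftmargin=*]
\item \textbf{(Linear models)} On every trajectory that converges to this classifier, the margin discrepancy of $f$ equals $(C_f+o(1))\,\eps/\log^4t$.
\item \textbf{(Linear CNNs)} On every such trajectory, the patch-wise margin discrepancy of $g$ equals $(C_g+o(1))\,\eps/\log^2t$. The constants $C_f$ and $C_g$ depend only on the data, and are positive outside explicit degenerate cases.
\item \textbf{(Generalization)} On a $d$-dimensional learning problem of \citet{cao2023}, reaching training loss $1/2$ together with test error $0.49$ takes $\exp(\Omega(\sqrt d))$ steps at every small learning rate. With $\eps=0$, $\mathrm{poly}(d)$ steps suffice.
\end{enumerate}
\end{theorem}

Thus the limit found by \citet{cao2023} is robust to the stabilizing constant, while the speed is not. This paper makes the following contributions.
\begin{itemize}[leftmargin=*]
\item We determine the exact asymptotics of the margin discrepancy for $\eps>0$. The constants do not depend on the learning rate or the initialization, so tuning cannot improve them. To our knowledge, no rate was previously known for $\eps>0$.
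\item We prove a lower bound for \textit{every} smoothing of the denominator under which the size of the output increases strictly with the size of the weights. For any $\nu>0$, the discrepancy cannot be $O(\log^{-6-\nu}t)$ in linear models or $O(\log^{-4-\nu}t)$ in CNNs. An explicit family of smoothings shows that $6$ and $4$ are optimal.
\item We prove an exponential separation between $\eps=0$ and $\eps>0$ in the time needed to generalize. The lower bound holds even if gradient descent is initialized at the perfect classifier.
\item Technically, we show that any loss of scale invariance forces the weights to diverge, and that they can diverge along the uniform margin direction only by keeping the margins unequal. We also prove a dimension-free logarithmic bound on the iterates that holds from the first step, before the data are separated.
\end{itemize}

\section{Stabilized Batch Normalization in Linear Models}\label{sec:linear}

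Let $x_i\in\RR^d$ and $y_i\in\{\pm1\}$ for $i\in[n]$. Put $\Sigma=n^{-1}\sum_ix_ix_i^\top$, and write $\|w\|_M^2=w^\top Mw$. We study the model
\begin{align*}
f(w,\gamma,x)=\gamma\cdot\frac{\la w,x\ra}{N(\|w\|_\Sigma)}.
\end{align*}
For centered inputs, $N(r)=\sqrt{r^2+\eps}$ gives full-batch BN, and $N(r)=r$ gives the model of \citet{cao2023}, which we call \textit{exact} BN. Our proofs do not use centering. In any case, adding the points $(-x_i,-y_i)$ centers a data set without changing the loss defined below. We allow the following class of denominators.

\begin{definition}\label{def:stabilizer}
A \textit{stabilizer} is a nondecreasing $C^1$ function $N:[0,\infty)\to(0,\infty)$ such that $h(r)=r/N(r)$ satisfies $h'>0$ and $\lim_{r\to\infty}h(r)=1$.
\end{definition}

The main examples are
\begin{align*}
N_k(r)=(r^k+\eps^{k/2})^{1/k},\qquad k\ge1,\quad \eps\in(0,1].
\end{align*}
Here $N_2$ is the standard choice, and $N_1$ adds a constant to the standard deviation. The class also contains functions such as $r/\tanh(r/\sqrt\eps)$, which approach the exact denominator exponentially fast.

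With $\ell(z)=\log(1+e^{-z})$ and learning rate $\eta>0$, the training loss and gradient descent are
\begin{align*}
L(w,\gamma)=\frac1n\sum_{i=1}^n\ell\big(y_if(w,\gamma,x_i)\big),\qquad
(w^{(t+1)},\gamma^{(t+1)})=(w^{(t)},\gamma^{(t)})-\eta\nabla L(w^{(t)},\gamma^{(t)}).
\end{align*}
The component of $w$ orthogonal to the inputs never moves and does not affect $L$. We therefore assume that the inputs span $\RR^d$, so that $\Sigma$ is invertible. The margin discrepancy of \citet{cao2023} is
\begin{align*}
D(w)=\frac1{n^2}\sum_{i,i'=1}^n\bigg(\frac{y_i\la w,x_i\ra-y_{i'}\la w,x_{i'}\ra}{\|w\|_\Sigma}\bigg)^2.
\end{align*}

\subsection{The Rate of Convergence in Linear Models}

We work under the same data assumption as \citet{cao2023}.

\begin{assumption}\label{ass:linear}
There is a vector $w^*$ with $y_i\la w^*,x_i\ra=1$ for all $i\in[n]$.
\end{assumption}

The vector $w^*$ is unique, and $\|w^*\|_\Sigma=1$. We say that gradient descent \textit{converges to the uniform margin classifier} if
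\begin{align}\label{eq:converges}
\sign(\gamma^{(t)})\cdot w^{(t)}/\|w^{(t)}\|_\Sigma\to w^*.
\end{align}

\begin{theorem}\label{thm:linear}
Suppose that Assumption~\ref{ass:linear} holds, and let $N(r)=\sqrt{r^2+\eps}$ with $\eps\in(0,1]$.
\begin{enumerate}[leftmargin=*]
\item For every $K\ge2$ there are $\overline\eta,M>0$ with the following property. If $\|(w^{(0)},\gamma^{(0)})\|_2\le K$, $\eta\le\overline\eta$, and the loss is below $\log2$ at some iteration, then \eqref{eq:converges} holds. The condition on the loss is automatic when $\gamma^{(0)}=1$ and $\|w^{(0)}\|_2\le M$.
\item For every $\eta>0$ and every initialization for which \eqref{eq:converges} holds,
\begin{align*}
\lim_{t\to\infty}\log^4t\cdot D(w^{(t)})=\eps\cdot\bigg(\frac{\|w^*\|_{\Sigma^{-1}}^2}{\|w^*\|_2^2}-\|w^*\|_2^2\bigg).
\end{align*}
The limit is positive unless $w^*$ is an eigenvector of $\Sigma$.
\end{enumerate}
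\end{theorem}

For instance, if $n=2$, $y_1x_1=(1,2)$ and $y_2x_2=(1,0)$, then $D(w^{(t)})\sim\eps/\log^4t$. One might hope to recover the fast rate with a stabilizer that is closer to the exact denominator. The next theorem determines how much can be gained in this way.

\begin{theorem}\label{thm:linear_all}
Suppose that Assumption~\ref{ass:linear} holds and that $w^*$ is not an eigenvector of $\Sigma$. For every stabilizer, learning rate and initialization for which \eqref{eq:converges} holds,
\begin{align*}
\limsup_{t\to\infty}\ \log^{6+\nu}t\cdot D(w^{(t)})=\infty\qquad\text{for all }\nu>0.
\end{align*}
The exponent $6$ is optimal. For $N=N_k$, part 1 of Theorem~\ref{thm:linear} remains true, and \eqref{eq:converges} implies $D(w^{(t)})=\Theta\big((\log t)^{-6+8/(k+2)}\big)$.
\end{theorem}

\noindent\textbf{Comparison with exact BN.} For $N(r)=r$, Theorem 2.2 of \citet{cao2023} gives $D(w^{(t)})=\exp(-\Omega(\log^2t))$ for small initialization and learning rate. Theorem~\ref{thm:linear_all} shows that no stabilizer attains even a rate $t^{-c}$ with $c>0$. This is so although $\|w^{(t)}\|_\Sigma\to\infty$, which makes the relative difference between the stabilized and the exact denominators vanish during training.

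\medskip
\noindent\textbf{Comparison with results for non-homogeneous models.} The stabilized model is not homogeneous, so the theory of \citet{lyu2020} does not apply to it. \citet{cai2025} extended that theory to nearly homogeneous networks, but they point out that normalization layers violate their assumptions. We therefore prove the convergence in part 1 of Theorem~\ref{thm:linear} directly.

\section{Stabilized Batch Normalization in Two-layer Linear CNNs}\label{sec:cnn}

Now let each input consist of $P$ patches $x_i^{(1)},\dots,x_i^{(P)}\in\RR^d$, and assume as before that the training patches span $\RR^d$. The single-filter CNN is
\begin{align*}
g(w,\gamma,x)=\gamma\sum_{p=1}^P\frac{\la w,x^{(p)}\ra}{N(\|w\|_\Sigma)},\qquad
\Sigma=\frac1{nP}\sum_{i,p}x_i^{(p)}x_i^{(p)\top}.
\end{align*}
It is trained as in Section~\ref{sec:linear}, with $g$ in place of $f$. The patch-wise margin discrepancy is
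\begin{align*}
\Dp(w)=\frac1{n^2P^2}\sum_{i,i',p,p'}\bigg(\frac{y_i\la w,x_i^{(p)}\ra-y_{i'}\la w,x_{i'}^{(p')}\ra}{\|w\|_\Sigma}\bigg)^2.
\end{align*}

\subsection{The Rate of Convergence in Two-layer Linear CNNs}

\begin{assumption}\label{ass:cnn}
There is a vector $w^*$ with $y_i\la w^*,x_i^{(p)}\ra=1$ for all $i\in[n]$ and $p\in[P]$.
\end{assumption}

Let $\cS=\mathrm{span}\{\sum_px_i^{(p)}:i\in[n]\}$. We have $w^*\in\cS$ exactly when $w^*$ is the minimum norm least squares solution for the patch-averaged inputs. So $w^*\notin\cS$ is the case in which the patch-wise bias gives something that ordinary linear regression does not. It turns out to be the slowest case.

\begin{theorem}\label{thm:cnn}
Suppose that Assumption~\ref{ass:cnn} holds, and let $N(r)=\sqrt{r^2+\eps}$ with $\eps\in(0,1]$. Then part 1 of Theorem~\ref{thm:linear} holds for $g$. For every $\eta>0$ and every initialization for which \eqref{eq:converges} holds,
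\begin{align*}
\lim_{t\to\infty}\log^2t\cdot\Dp(w^{(t)})=\frac{\eps P^2}{\|w^*\|_2^2}\cdot\max_{e\in\cS^\perp,\ \|e\|_\Sigma\le1}\la w^*,e\ra^2.
\end{align*}
The limit is positive if and only if $w^*\notin\cS$. If $w^*\in\cS$, then $\log^4t\cdot\Dp(w^{(t)})$ has a finite limit, which is positive unless $w^*$ is an eigenvector of $\Sigma$.
\end{theorem}

Since $\Dp$ is a squared distance, the direction of the filter converges at rate $\Theta(1/\log t)$ when $w^*\notin\cS$. This is the order of the directional rate of logistic regression without BN.

\begin{theorem}\label{thm:cnn_all}
Suppose that Assumption~\ref{ass:cnn} holds and $w^*\notin\cS$. For every stabilizer, learning rate and initialization for which \eqref{eq:converges} holds,
\begin{align*}
\limsup_{t\to\infty}\ \log^{4+\nu}t\cdot\Dp(w^{(t)})=\infty\qquad\text{for all }\nu>0.
\end{align*}
The exponent $4$ is optimal. For $N=N_k$, part 1 of Theorem~\ref{thm:linear} holds for $g$, and \eqref{eq:converges} implies $\Dp(w^{(t)})=\Theta\big((\log t)^{-4+8/(k+2)}\big)$.
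\end{theorem}

\subsection{An Example Where the Stabilizer Delays Generalization Exponentially}

The limits above are proportional to $\eps$, so they are numerically small on well-scaled data. They can be large when $w^*$ relies on a weak feature. This is the situation in which \citet{cao2023} find uniform margins useful. The following is their Example 3.3 with four patches and unit noise variance, in the parameter range of their Theorem 3.4.

\begin{example}\label{ex:data}
Let $d=2n$ and $P=4$. Fix $u\in\RR^d$ with $0<\mu:=\|u\|_2\le1/(40\sqrt d)$. The label $y$ is uniform on $\{\pm1\}$. The patches are $x^{(p)}=yu+\xi^{(p)}$, where the $\xi^{(p)}$ are independent centered Gaussian vectors with covariance $I-uu^\top/\mu^2$, independent of $y$.
\end{example}

Here $w^*=u/\mu^2$, which has zero test error. Write $\err(w,\gamma)=\mathbb P(y\,g(w,\gamma,x)\le0)$ for the error on a new example.

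\begin{theorem}\label{thm:example}
There are absolute constants $c,C>0$ such that, for $d\ge C$, the following hold with probability at least $1-Ce^{-cd}$ over $n$ independent examples from Example~\ref{ex:data}.
\begin{enumerate}[leftmargin=*]
\item \textbf{(Exact BN)} Let $N(r)=r$, $\eta=\mu^9$, $\gamma^{(0)}=1$, $\|w^{(0)}\|_2=\mu$ and $\la w^{(0)},u\ra\ge-\mu^2/2$. At iteration $T=\lfloor\mu^{-9}/8\rfloor$, the training loss is at most $1/2$ and $\err(w^{(T)},\gamma^{(T)})\le\exp(-c\mu^{-1/2})$.
\item \textbf{(Stabilized BN)} Let $N(r)=\sqrt{r^2+\eps}$ with $\eps\in(0,1]$. Let $\eta\le c\eps/\log^4n$, $|\gamma^{(0)}|\le1$ and $\|w^{(0)}\|_2\le1$. Every iterate with training loss at most $1/2$ satisfies
\begin{align*}
\err(w^{(t)},\gamma^{(t)})\ge\frac12-\frac{C\mu}{\sqrt\eps}\big(\log(t+1)+\log^4n\big).
\end{align*}
If moreover $\gamma^{(0)}=1$ and $\|w^{(0)}\|_2\le c\eps^{3/2}$, then the training loss is at most $1/2$ for all $t\ge C_\eps\eta^{-1}\log^{12}n$, where $C_\eps$ depends only on $\eps$, and the test error tends to zero as $t\to\infty$.
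\end{enumerate}
\end{theorem}

A uniformly random initial direction meets the condition in part 1 with probability $1-e^{-\Omega(d)}$. For fixed $\eps$ and large $d$, the learning rate and initialization of part 1 also meet all conditions of part 2, so the two runs can be chosen to differ only in $\eps$. Take $\mu=1/(40\sqrt d)$. Exact BN then generalizes after $O(d^{4.5})$ steps. Stabilized BN brings the training loss below $1/2$ in polynomial time, but its test error then stays above $0.49$ until $t=\exp(\Omega(\sqrt{\eps d}))$.

Part 2 allows $w^{(0)}$ to be a positive multiple of $u$. In that case gradient descent starts with zero test error, loses it while fitting the data, and needs exponential time to regain it. This also shows that the condition on the training loss cannot be dropped.

\section{Overview of the Proof Technique}\label{sec:overview}

The linear model is the case $P=1$, so we treat both models together and write $D$ for $\Dp$. Assumption~\ref{ass:cnn} is in force from now on, and $\|\cdot\|$ is the Euclidean norm. Put
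\begin{gather*}
z_i=\frac1P\sum_py_ix_i^{(p)},\qquad \bar z=\frac1n\sum_iz_i=\Sigma w^*,\qquad \rho=\|w^*\|,\\
V=\Sigma-\bar z\bar z^\top,\qquad B=\frac1n\sum_i(z_i-\bar z)(z_i-\bar z)^\top.
\end{gather*}
The matrix $V$ is the covariance of the signed patches, and its kernel is $\mathrm{span}\{w^*\}$. We split $(w^*)^\perp$ orthogonally as $\cU_1\oplus\cU_2$, where
\begin{align*}
\cU_1=\mathrm{range}(B)=\cS\cap(w^*)^\perp.
\end{align*}

For parameters $(w,\gamma)$ with $w\ne0$, we write
\begin{gather*}
r=\|w\|_\Sigma,\qquad\theta=P\gamma,\qquad h=\frac r{N(r)},\qquad\kappa=1-\frac{rN'(r)}{N(r)},\qquad a=\frac{\la w,w^*\ra}{\rho^2},\\
m_i=\frac{\la w,z_i\ra}r,\qquad F_i=\theta hm_i,\qquad A=\frac1n\sum_i|\ell'(F_i)|,\qquad\pi_i=\frac{|\ell'(F_i)|}{nA}.
\end{gather*}
Thus $L=n^{-1}\sum_i\ell(F_i)$ and $n^{-1}\sum_im_i^2\le1$. The number $\kappa$ measures the failure of scale invariance. It is $0$ for exact BN and lies in $(0,1]$ for a stabilizer. Finally, let
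\begin{align*}
\hat z=\sum_i\pi_iz_i,\qquad\delta=\hat z-\bar z\in\cU_1,\qquad\hat m=\frac{\la w,\hat z\ra}r,\qquad\bar m=\frac{\la w,\bar z\ra}r.
\end{align*}
In this notation $D=2(1-\bar m^2)=2\|w\|_V^2/r^2$. We usually omit the iteration index. A subscript $+$ denotes the next iterate, and $\Delta$ denotes the forward difference.

\subsection{Growth of the Weights Requires Unequal Margins}

As in \citet{cao2023}, we begin by correlating the gradient with $w^*$.

\begin{lemma}\label{lem:gradient}
Let $N$ be a stabilizer or $N(r)=r$. Put $\beta=\eta\theta A/N(r)$ and $E=1-(1-\kappa)\hat m\bar m$. Then $\Delta\theta=\eta P^2hA\hat m$ and $\Delta w=\beta G$, where
\begin{align}\label{eq:G}
G=\hat z-(1-\kappa)\hat m\frac{\Sigma w}r=\delta+E\bar z-(1-\kappa)\hat m\frac{Vw}r.
\end{align}
Moreover, $\la G,w\ra=\kappa\hat mr$ and $\la G,w^*\ra=E$. If $\theta\ge0$, then $\hat m\le\bar m$. If also $\hat m\ge0$, then $E\ge\max\{\kappa,D/2\}$.
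\end{lemma}

The bound $E\ge\kappa$ says that a stabilizer pushes $w$ outwards even when the margins are equal. However weak this push is, it makes the weights diverge.

\begin{lemma}\label{lem:diverge}
Let $N$ be a stabilizer and suppose that \eqref{eq:converges} holds. After replacing $(w,\gamma)$ by $(-w,-\gamma)$ if necessary, $\theta$ and $a$ are eventually increasing and tend to $+\infty$. Moreover,
\begin{align*}
a\sim r,\qquad\theta\sim\log t,\qquad\Delta\theta\to0,\qquad\beta\sim\frac{\theta\,\Delta\theta}{P^2r},\qquad\beta\theta\to0.
\end{align*}
\end{lemma}

We adopt this choice of sign whenever \eqref{eq:converges} holds. If the margins are equal, then \eqref{eq:G} gives $G=\kappa\Sigma w^*$. So the push points along $\Sigma w^*$, whereas the weights have to diverge along $w^*$. The difference must come from the two terms in \eqref{eq:G} that vanish with $D$. This yields the lower bound for all stabilizers.

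\begin{lemma}\label{lem:sum}
In the setting of Lemma~\ref{lem:diverge}, suppose either that $j=1$ and $w^*$ is not an eigenvector of $\Sigma$, or that $j=0$ and $w^*\notin\cS$. Then
\begin{align*}
\sum_t\theta^{1+j}\sqrt D\ \Delta\theta=\infty.
\end{align*}
Consequently, $\limsup_t\,(\log t)^{4+2j+\nu}D=\infty$ for every $\nu>0$.
\end{lemma}

\subsection{Exact Rates From a Separation of Time Scales}

A displacement of $w$ in $\cU_1$ changes the relative margins of the examples. The loss weights $\pi_i$ amplify this change by a factor $\theta$, so the displacement that balances the push is of order $\kappa/\theta$. A displacement in $\cU_2$ only creates differences between patches of the same example. The loss weights do not react to it, and the balancing displacement is of order $\kappa$. Both components adjust faster than $\kappa$ and $\theta$ change, so they track these balance points.

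\begin{lemma}\label{lem:exact}
Let $N=N_k$ and suppose that \eqref{eq:converges} holds. Then
\begin{align*}
\kappa\sim\bigg(\frac{2\eps P^2\rho^2}{(k+2)\theta^2}\bigg)^{k/(k+2)},\qquad
\frac D{\kappa^2}\to\frac2{\rho^4}\max_{e\in\cS^\perp,\ \|e\|_\Sigma\le1}\la w^*,e\ra^2.
\end{align*}
If $w^*\in\cS$, then $\theta^2D/\kappa^2$ has a finite limit, which is positive unless $w^*$ is an eigenvector of $\Sigma$. For $P=1$ this limit is $2(\rho^{-4}\|w^*\|_{\Sigma^{-1}}^2-1)$.
\end{lemma}

\subsection{Dimension-free Norm Bounds and Global Convergence}

It remains to establish \eqref{eq:converges} and to control the trajectory at finite times. Write $\omega=(w,\gamma)$, $Q=\sqrt{1+\|\omega\|^2}$, $\Lambda=\log(en)$ and $\log_+=\max\{\log,0\}$. Let $L_t$ and $Q_t$ be the values of $L$ and $Q$ at iteration $t$.

\begin{lemma}\label{lem:norm}
Let $N=N_k$. Suppose that $\lambda_{\max}(\Sigma)\le K$, that $\|\omega^{(0)}\|\le K$, and that some $w^\sharp$ with $\|w^\sharp\|\le K$ satisfies $\la w^\sharp,z_i\ra\ge1$ for all $i$. There are $c,C>0$, depending only on $K,P,k$, such that if $\eta\le c\eps/\Lambda^4$, then for all $t\ge0$,
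\begin{align}
L_{t+1}&\le L_t-\tfrac\eta2\|\nabla L(\omega^{(t)})\|^2,\label{eq:descent}\\
Q_t&\le C\big(\Lambda^2+\log_+(1/L_t)\big),\label{eq:Q}\\
\log(1/L_t)&\le C\big(\Lambda^2+\log(t+1)\big).\label{eq:losslower}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:global}
Under the conditions of Lemma~\ref{lem:norm}, if $L_t<\log2$ for some $t$, then \eqref{eq:converges} holds. Moreover, there are $c,C>0$, depending only on $K,P,k$, such that if $\gamma^{(0)}=1$ and $\|w^{(0)}\|\le c\eps^{3/2}$, then $L_t\le\log2-c\eps$ for all $t\ge C/\eta$.
\end{lemma}

Lemma~\ref{lem:global}, with $w^\sharp=w^*$ and $K$ large enough, gives the convergence claims of Theorems~\ref{thm:linear}, \ref{thm:linear_all}, \ref{thm:cnn} and \ref{thm:cnn_all}. Lemma~\ref{lem:sum} gives their lower bounds for general stabilizers. Their rates follow by substituting $\theta\sim\log t$ into Lemma~\ref{lem:exact}; in particular, $k=2$ gives $\kappa^2\log^2t\to\eps P^2\rho^2/2$.

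Lemma~\ref{lem:norm} also explains Theorem~\ref{thm:example}. In Example~\ref{ex:data}, the noise alone separates the training set with a constant margin, so $K$ is an absolute constant and the parameters grow logarithmically in $t$. Since the denominator is at least $\sqrt\eps$, the weak feature $u$ can affect the output only when the parameters are polynomially large in $\sqrt\eps/\mu$. The full argument is in Appendix~\ref{app:example}.

\section{Conclusion and Future Work}

The stabilizing constant preserves the uniform margin bias of BN but reduces its rate from faster than polynomial to polylogarithmic. We determined the exact rate for the standard stabilizer and the optimal exponent over all stabilizers. We also showed that the constant can delay generalization exponentially when the useful feature is much smaller than $\sqrt\eps$.

Our asymptotic lower bounds hold for every constant learning rate, but Theorem~\ref{thm:example} requires a small one. We do not know whether large steps avoid the exponential delay. Definition~\ref{def:stabilizer} also excludes the hard floor $N(r)=\max\{r,\sqrt\eps\}$, which agrees with exact BN while $r>\sqrt\eps$. It would be interesting to compare this floor with the standard stabilizer in nonlinear networks.

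\appendix

\section{Additional Related Work}

\paragraph{Implicit bias.} The maximum margin bias of gradient descent is known for linear classifiers \citep{soudry2018} and, in the form of optimality conditions, for homogeneous networks \citep{lyu2020}. \citet{nacson2019} and \citet{kunin2023} studied models whose parameter groups scale at different rates, and the latter work covers scale-invariant normalization. These results do not give rates for the margin discrepancy. Our proof of Lemma~\ref{lem:norm} borrows two ideas from this literature: bounding the gradient from below with a separating vector \citep{soudry2018}, and bounding the smoothness by the loss \citep{lyu2020}. The proof of Lemma~\ref{lem:exact} is a deterministic time-scale separation argument in the spirit of \citet{borkar1997}.

\paragraph{Theory for normalization methods.} The closest work is \citet{cao2023}, from which we take the models, the discrepancy, Example~\ref{ex:data}, and the use of $\la w,w^*\ra$ as a potential. Part 1 of Theorem~\ref{thm:example} follows the strategy of the first stage of their analysis. We include a proof because we also need the sign of the resulting classifier. \citet{gao2026} studied delayed loss spikes in the same linear model, again with the exact denominator. \citet{yang2019} observed experimentally that $\eps$ affects the early training of deep networks. Our results concern its effect on the implicit bias.

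\section{Proofs of the Lower Bounds and Exact Rates}

In this appendix, asymptotic notation refers to $t\to\infty$, and constants may depend on the data and the trajectory. We use two technical lemmas, which are proved in Appendix~\ref{app:technical}.

\begin{lemma}\label{lem:delta}
Suppose that all $F_i\ge0$, and let $s$ be the orthogonal projection of $\theta hw/r$ onto $\cU_1$. There are $c,C>0$, depending only on the data, such that
\begin{align*}
\|\delta\|\le C\min\{1,\|s\|\},\qquad\la\delta,s\ra\le-c\|s\|\min\{1,\|s\|\}.
\end{align*}
If $s\to0$ and $\min_iF_i\to\infty$, then $\delta=-Bs+o(\|s\|)$.
\end{lemma}

\begin{lemma}\label{lem:track}
Let $M$ be symmetric positive definite, and let $\alpha_t>0$ satisfy $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. If $X_{t+1}=X_t+\alpha_t\big(b-MX_t+o(1+\|X_t\|)\big)$, then $X_t\to M^{-1}b$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:gradient}}

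\begin{proof}
Differentiating $F_i=\theta\la w,z_i\ra/N(r)$ gives
\begin{align*}
\nabla_wF_i=\frac\theta{N(r)}\Big(z_i-(1-\kappa)m_i\frac{\Sigma w}r\Big),\qquad\partial_\gamma F_i=Phm_i.
\end{align*}
Since $-\nabla L=A\sum_i\pi_i\nabla F_i$, this proves the update formulas, the first expression for $G$, and $\la G,w\ra=\kappa\hat mr$. The second expression follows from $\Sigma w/r=\bar m\bar z+Vw/r$. It gives $\la G,w^*\ra=E$, because $\delta$ and $Vw$ are orthogonal to $w^*$ and $\la\bar z,w^*\ra=1$.

If $\theta\ge0$, then $\pi_i$ is a nonincreasing function of $m_i$, so $\hat m\le\bar m$ by Chebyshev's sum inequality. If also $\hat m\ge0$, then $E\ge\kappa+(1-\kappa)(1-\bar m^2)$. This is at least $\kappa$ and at least $1-\bar m^2=D/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:diverge}}

\begin{proof}
By \eqref{eq:converges}, $\sign(\theta)m_i\to1$ for all $i$. Hence $\Delta\theta$ eventually has the sign of $\theta$, and this sign stops changing. The loss is invariant under $(w,\gamma)\mapsto(-w,-\gamma)$, so we may take the sign to be positive. Then $w/r\to w^*$, so $a/r$, $\hat m$, $\bar m$ and all $m_i$ tend to $1$. For large $t$, Lemma~\ref{lem:gradient} gives
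\begin{align}\label{eq:da}
\beta=\frac{\theta\,\Delta\theta}{P^2\hat mr},\qquad\rho^2\Delta a=\beta E\ge\beta\kappa>0.
\end{align}
In particular, $r$ and $h$ are bounded away from zero.

If $\theta$ were bounded, then $A$, and hence $\Delta\theta$, would be bounded away from zero, which is a contradiction. So $\theta\to\infty$. If $a$ were bounded, then $r$ would stay in a compact subset of $(0,\infty)$, on which $\kappa$ has a positive minimum. Then \eqref{eq:da} would give $\Delta a\ge c\theta\Delta\theta$, again a contradiction. So $a,r\to\infty$ and $h\to1$.

It follows that $F_i\sim\theta$, so $\Delta\theta=e^{-(1+o(1))\theta}$. This gives $\Delta\theta\to0$ and $\beta\theta\to0$. For fixed $\zeta\in(0,1)$, it also gives $\Delta e^{(1+\zeta)\theta}\ge1\ge\Delta e^{(1-\zeta)\theta}$ for large $t$. Summing these inequalities and letting $\zeta\to0$ proves $\theta\sim\log t$.
\end{proof}

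\subsection{Proof of Lemma~\ref{lem:sum}}

\begin{proof}
Choose a vector $e$ with $\la e,w^*\ra=1$ as follows. For $j=1$, take $e\perp\bar z$, which is possible because $\bar z=\Sigma w^*$ is not parallel to $w^*$. For $j=0$, take $e\in\cS^\perp$. In both cases \eqref{eq:G} gives
\begin{align*}
\Delta\la e,w\ra=\beta\big(\la e,\delta\ra-(1-\kappa)\hat m\la e,Vw\ra/r\big).
\end{align*}
By the Cauchy--Schwarz inequality, $|\la e,Vw\ra|/r\le\|e\|_V\sqrt{D/2}$. For $j=0$ we have $\la e,\delta\ra=0$. For $j=1$, Lemma~\ref{lem:delta} gives $\|\delta\|\le C\|s\|\le C\theta\sqrt D$, since $V$ is positive definite on $(w^*)^\perp\supseteq\cU_1$. Thus $|\Delta\la e,w\ra|\le C\beta\theta^j\sqrt D\to0$.

Now $\la e,w\ra\sim r\to\infty$, and Lemma~\ref{lem:diverge} yields, for large $t$,
\begin{align*}
\Delta\big(\la e,w\ra^2\big)\le Cr\beta\theta^j\sqrt D\le C\theta^{1+j}\sqrt D\,\Delta\theta.
\end{align*}
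The sum of the left side diverges, which proves the first claim. If $(\log t)^{4+2j+\nu}D$ were bounded, then a tail of the series would be at most $C\sum_t\theta^{-1-\nu/2}\Delta\theta$. Since $\Delta\theta\to0$, this sum is finite by comparison with an integral, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exact}}

\begin{proof}
Write $w=a(w^*+v)$ with $v\perp w^*$. Then $v\to0$ and $D=(2+o(1))\|v\|_V^2$. Let $q=\bar z-w^*/\rho^2$ be the projection of $\bar z$ onto $(w^*)^\perp$. Subscripts $1$ and $2$ denote components in $\cU_1$ and $\cU_2$, and the corresponding blocks of $V$. If either space is trivial, its terms are absent. Note that $B$ is positive definite on $\cU_1$ and $V_{22}$ is positive definite on $\cU_2$. Note also that $q_2=0$ if and only if $w^*\in\cS$, and that $q=0$ if and only if $w^*$ is an eigenvector of $\Sigma$.

\medskip\noindent\textbf{Step 1: time scales.}
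Put $\alpha=\beta/a_+$ and $\tilde\kappa=(\sqrt\eps/a)^k$. Then $\alpha\theta\to0$ and
\begin{align*}
\kappa=\frac{\eps^{k/2}}{r^k+\eps^{k/2}}\sim\tilde\kappa\to0,
\end{align*}
so $E\to0$. By \eqref{eq:da}, $a/a_+=1-\alpha E/\rho^2=1+o(\alpha)$ and $\Delta(a^2)=o(\theta\Delta\theta)$. Summing the second relation gives $a=o(\theta)$. Since $\alpha\sim\theta\Delta\theta/(P^2a^2)$, we conclude that
\begin{align}\label{eq:slow}
\theta_+/\theta=1+o(\alpha),\qquad\tilde\kappa/\tilde\kappa_+=1+o(\alpha).
\end{align}
The first relation and $\theta\to\infty$ imply $\sum_t\alpha=\infty$.

Project $w_+=w+\beta G$ onto $(w^*)^\perp$ and divide by $a_+$. Since $Vw=aVv$, \eqref{eq:G} gives
\begin{align}\label{eq:v}
v_+=v+\alpha\big(\delta+Eq-Vv+o(\|v\|)\big).
\end{align}
Also $1-\hat m\bar m=D/2-\bar m(a/r)\la\delta,v\ra$, so
\begin{align}\label{eq:E}
E=\kappa+O\big(\|v\|^2+\|\delta\|\|v\|\big).
\end{align}

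\medskip\noindent\textbf{Step 2: the loss weights become uniform.}
Let $U=\theta\|v_1\|$. The vector in Lemma~\ref{lem:delta} is $s=(ha/r)\theta v_1$, and $ha/r\to1$. Hence
\begin{align*}
\|v_1+\alpha\delta\|^2\le\|v_1\|^2-(c\alpha-C\alpha^2\theta)\|v_1\|\min\{1,U\}.
\end{align*}
Since $\alpha\theta\to0$, for large $t$ we get $\|v_1+\alpha\delta\|\le\|v_1\|-c'\alpha\min\{1,U\}$. By \eqref{eq:v}, $v_{1,+}=v_1+\alpha\delta+o(\alpha)$. Together with \eqref{eq:slow}, this gives
\begin{align*}
U_+\le U-\alpha\theta\big(c'\min\{1,U\}-o(1)\big).
\end{align*}
Fix $\zeta\in(0,1)$. For large $t$, $U$ decreases by at least $c'\zeta\alpha\theta/2$ when $U\ge\zeta$, and increases by at most $o(1)$ otherwise. As $\sum_t\alpha\theta=\infty$, we obtain $\limsup U\le\zeta$. So $U\to0$. Lemma~\ref{lem:delta} and \eqref{eq:E} now give
\begin{align}\label{eq:linearized}
\delta=-\theta Bv_1+o(\theta\|v_1\|)\to0,\qquad E=\kappa+o(\|v\|).
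\end{align}

\medskip\noindent\textbf{Step 3: the rescaled displacements are bounded.}
Put $X=\theta v_1/\tilde\kappa$ and $Y=v_2/\tilde\kappa$. Since $\delta\in\cU_1$, combining \eqref{eq:slow}, \eqref{eq:v} and \eqref{eq:linearized} gives
\begin{align}
X_+&=X+\alpha\theta\big(q_1-BX-V_{12}Y+o(1+\|X\|+\|Y\|)\big),\label{eq:X}\\
Y_+&=Y+\alpha\big((1+o(1))q_2-V_{22}Y-V_{21}X/\theta+o(\|Y\|+\|X\|/\theta)\big).\label{eq:Y}
\end{align}
Therefore there are $c,C>0$ such that, for large $t$,
\begin{align*}
\|X_+\|&\le(1-c\alpha\theta)\|X\|+C\alpha\theta(1+\|Y\|),\\
\|Y_+\|&\le(1-c\alpha)\|Y\|+C\alpha(1+\|X\|/\theta).
\end{align*}
Let $R_0=2C/c$. Once $\theta\ge R_0^2$, these inequalities preserve the set $\{\|Y\|\le R,\ \|X\|\le R_0R\}$ for every $R\ge\max\{1,R_0\}$. Taking $R$ large shows that $X$ and $Y$ are bounded.

In particular $\|v\|=O(\kappa)$, so $E\sim\kappa$. By \eqref{eq:da},
\begin{align*}
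\Delta(a^{k+2})\sim\frac{(k+2)\eps^{k/2}}{P^2\rho^2}\,\theta\Delta\theta,\qquad\text{and hence}\qquad
a^{k+2}\sim\frac{(k+2)\eps^{k/2}\theta^2}{2P^2\rho^2}.
\end{align*}
This proves the formula for $\kappa$.

\medskip\noindent\textbf{Step 4: the limits.}
Lemma~\ref{lem:track} applied to \eqref{eq:Y} gives $Y\to V_{22}^{-1}q_2$. Since $v_1/\kappa\to0$,
\begin{align*}
\frac D{\kappa^2}\to2q_2^\top V_{22}^{-1}q_2=2\max_{e'\in\cU_2,\ \|e'\|_V\le1}\la\bar z,e'\ra^2.
\end{align*}
The map $e'\mapsto e=e'-\la\bar z,e'\ra w^*$ is a bijection from $\cU_2$ to $\cS^\perp$, whose inverse is the projection onto $(w^*)^\perp$. It satisfies $\|e\|_\Sigma=\|e'\|_V$ and $\la w^*,e\ra=-\rho^2\la\bar z,e'\ra$. This gives the stated limit of $D/\kappa^2$.

Suppose now that $w^*\in\cS$, so that $q_2=0$ and $Y\to0$. Lemma~\ref{lem:track} applied to \eqref{eq:X} gives $X\to B^{-1}q$, with the inverse taken on $\cU_1$. Multiplying \eqref{eq:Y} by $\theta_+$, and using \eqref{eq:slow} and Lemma~\ref{lem:track} again, gives $\theta Y\to-V_{22}^{-1}V_{21}B^{-1}q$. Thus $\theta v/\kappa$ tends to a vector $v_\infty\perp w^*$, which is nonzero exactly when $q\ne0$. Therefore $\theta^2D/\kappa^2\to2\|v_\infty\|_V^2$.

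For $P=1$ we have $\cU_2=\{0\}$ and $B=V$, so $Vv_\infty=q$. Also $V\Sigma^{-1}q=q$, because $\bar z^\top\Sigma^{-1}q=\la w^*,q\ra=0$. Hence
\begin{align*}
\|v_\infty\|_V^2=q^\top\Sigma^{-1}q=\rho^{-4}\|w^*\|_{\Sigma^{-1}}^2-1,
\end{align*}
as claimed.
\end{proof}

\section{Proofs of Global Convergence and the Exponential Separation}

\subsection{Proof of Lemma~\ref{lem:norm}}

\begin{proof}
In this proof, constants depend only on $K,P,k$. We may assume $\eta\le1$. Note that $L_0\le\log2+P|\gamma^{(0)}|\le C$.

\medskip\noindent\textbf{Bounds on the derivatives.}
Let $\psi(x)=x/N(\|x\|)$. For $\phi(\tau)=(1+\tau^k)^{-1/k}$ with $k\ge1$, the functions $\phi$, $\phi'$, $\tau\phi'$ and $\tau\phi''$ are bounded on $(0,\infty)$. Hence $\|\psi\|\le1$, and the Jacobian of $\psi$ is bounded by $C/\sqrt\eps$ and is $(C/\eps)$-Lipschitz. We have
\begin{align*}
F_i=P\gamma\la\psi(\Sigma^{1/2}w),\tilde z_i\ra,\qquad\tilde z_i=\Sigma^{-1/2}z_i,\qquad\frac1n\sum_i\tilde z_i\tilde z_i^\top\preceq I.
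\end{align*}
Also $0\le\ell''(F_i)\le|\ell'(F_i)|\le\min\{1,nL\}$. By the chain rule, $\nabla L$ is locally Lipschitz and
\begin{align}\label{eq:smooth}
|\partial_\gamma L|\le P\min\{1,nL\},\qquad\|\nabla L\|\le\frac{CQ}{\sqrt\eps}\min\{1,nL\},\qquad\|\nabla^2L\|\le\frac{CQ^2}\eps\min\{1,nL\},
\end{align}
where the last bound is for $w\ne0$.

For $w\ne0$, the first expression in \eqref{eq:G} can be rearranged as
\begin{align*}
\theta A\hat z=-N(r)\nabla_wL-\gamma N'(r)\,\partial_\gamma L\cdot\Sigma w/r.
\end{align*}
Take the inner product with $w^\sharp$. Since $\la w^\sharp,\hat z\ra\ge1$, $N(r)\le r+1$ and $0\le N'\le1$, we get
\begin{align}\label{eq:gradlower}
|\gamma|A\le CQ\|\nabla L\|.
\end{align}

\medskip\noindent\textbf{Descent before iteration $t$ implies \eqref{eq:Q} at iteration $t$.}
Consider a step at which \eqref{eq:descent} holds. Let $J=n^{-1}\sum_i|\ell'(F_i)|F_i$. Then $-\gamma\partial_\gamma L=J$ and $-\la w,\nabla_wL\ra=\kappa J$. Hence
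\begin{align*}
\Delta Q\le\frac{\Delta(Q^2)}{2Q}=\frac{2\eta(1+\kappa)J+\eta^2\|\nabla L\|^2}{2Q}\le\frac{2\eta\max\{J,0\}}Q+(L-L_+).
\end{align*}
Suppose that $J>0$. By \eqref{eq:gradlower}, $J\le|\gamma|\|\nabla L\|\le CQ\|\nabla L\|^2/A$, so $\eta J/Q\le C(L-L_+)/A$.

We next compare $A$ with $L$. If all $F_i\ge0$, then $L\le2A$. Otherwise $A\ge1/(2n)$ and $L>(\log2)/n$. In that case we use the identity $\ell(F)+|\ell'(F)|F=H(|\ell'(F)|)$, where $H$ is the binary entropy. With $J>0$ and Jensen's inequality, it gives
\begin{align*}
L\le H(A)\le A\log(e/A)\le2\Lambda A.
\end{align*}
So, whatever the sign of $J$,
\begin{align*}
\Delta Q\le C\,\frac{L-L_+}L\,\big(1+\Lambda\cdot\mathbf 1\{L>(\log2)/n\}\big).
\end{align*}
The sum of $(L-L_+)/L$ over the first $t$ steps is at most $\log(L_0/L_t)$. The steps with $L>(\log2)/n$ form an initial segment. Their terms sum to at most $1+\log_+(nL_0/\log2)\le C\Lambda$, where the last term is bounded by $1$. This proves \eqref{eq:Q}, with a constant $C_1\ge K$ that does not depend on $\eta$.

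\medskip\noindent\textbf{The bound \eqref{eq:Q} at iteration $t$ implies descent at iteration $t$.}
Since $x\log^2(1/x)$ is bounded on $(0,1]$, \eqref{eq:Q} gives $Q_t^2\min\{1,nL_t\}\le C\Lambda^4$. Consider the segment $\omega^{(t)}-\tau\nabla L(\omega^{(t)})$, $\tau\in[0,\eta]$. If $c$ is small, then by \eqref{eq:smooth} its length is at most $1$, so $Q\le2Q_t$ on it. As long as $L\le2L_t$ along the segment, the Hessian is at most $C\Lambda^4/\eps\le1/\eta$, and therefore $L\le L_t-\tau\|\nabla L(\omega^{(t)})\|^2/2$. So $L$ never reaches $2L_t$, and \eqref{eq:descent} follows. By induction, \eqref{eq:descent} and \eqref{eq:Q} hold for all $t$.

\medskip\noindent\textbf{Proof of \eqref{eq:losslower}.}
Fix $t$, and let $\Gamma=C_1(\Lambda^2+\log(en(t+1)))$. Every step changes $\gamma$ by at most $P$. If $|\gamma|\ge\Gamma$, then \eqref{eq:Q} gives $nL\le1/(t+1)$, and the step changes $\gamma$ by at most $P/(t+1)$. Hence $|\gamma^{(t)}|\le\Gamma+2P$. By Jensen's inequality,
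\begin{align}\label{eq:jensen}
L\ge\ell(|\theta|h)\ge e^{-|\theta|}/2,
\end{align}
and \eqref{eq:losslower} follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:global}}

\begin{proof}
In the first three parts of this proof, constants may depend on the data and the trajectory.

\medskip\noindent\textbf{The loss tends to zero.}
Once $L<\log2$, \eqref{eq:descent} and \eqref{eq:jensen} keep $|\gamma|$ away from zero. If $L$ had a positive limit, then $Q$ would be bounded by \eqref{eq:Q}. Then $A$, and by \eqref{eq:gradlower} also $\|\nabla L\|$, would be bounded away from zero. This contradicts \eqref{eq:descent}, so $L\to0$. Eventually all $F_i>0$, and then $\gamma\Delta\gamma=\eta J>0$. By symmetry we may assume that $\theta$ eventually increases to $+\infty$.

\medskip\noindent\textbf{The weights diverge.}
For large $t$, \eqref{eq:Q} gives $F_i\ge\log(1/(2nL))\ge cQ$. Since $F_i=\theta hm_i\le\sqrt n\,\theta$ and $\theta\le PQ$, we get $Q\le C\theta$ and $hm_i\ge c$. Lemma~\ref{lem:gradient} and $\sqrt\eps\le N(r)\le CQ$ now give
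\begin{align*}
A\le e^{-c\theta},\qquad cA\le\Delta\theta\le CA,\qquad cA\le\beta\le C\theta A.
\end{align*}
So, summing over large $t$, we have $\sum\beta=\infty$ and $\sum\beta^2\le C\sum\theta^2e^{-c\theta}\Delta\theta<\infty$. The vector $G$ is bounded and $0<\hat m\le1$, so
\begin{align}\label{eq:two}
\Delta\|w\|^2\le2\beta\kappa r+C\beta^2,\qquad\rho^2\Delta a=\beta E\ge\beta\max\{\kappa,D/2\}.
\end{align}
Suppose that $a$ is bounded. Then $\sum\beta\kappa<\infty$. Since $\Delta\sqrt{1+\|w\|^2}\le C(\beta\kappa+\beta^2)$, the vector $w$ is bounded, and so $\kappa$ is bounded away from zero. This contradicts $\sum\beta=\infty$. Hence $a$ eventually increases to $+\infty$.

\medskip\noindent\textbf{The direction converges.}
Let $w_\perp=w-aw^*$. For $k\ge1$, the product $\kappa r$ is bounded. So for large $t$, \eqref{eq:two} gives
\begin{align*}
\Delta\|w_\perp\|^2=\Delta\|w\|^2-\rho^2\Delta(a^2)\le\beta(C-aD)+C\beta^2.
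\end{align*}
Fix $\zeta>0$. If $\|w_\perp\|\ge\zeta a$, then $D\ge c_\zeta>0$, so for large $t$ we have $\Delta\|w_\perp\|^2\le C\beta^2$. If $\|w_\perp\|<\zeta a$, then the next value of $\|w_\perp\|$ is at most $\zeta a+C$. Since $a$ is increasing and $\sum\beta^2<\infty$, it follows that $\|w_\perp\|^2\le(\zeta a+C)^2+C_\zeta$ for all large $t$. Thus $w_\perp/a\to0$, which is \eqref{eq:converges}.

\medskip\noindent\textbf{Small initialization.}
Here constants depend only on $K,P,k$. At $\omega=(0,1)$ we have $L=\log2$ and $\|\nabla L\|=P\|\bar z\|/(2\sqrt\eps)\ge1/(2K)$. By \eqref{eq:smooth}, $\|\nabla L\|\ge1/(4K)$ on a ball of radius $2c_1\eps$ around this point. Let $\gamma^{(0)}=1$ and $\|w^{(0)}\|\le c_1\eps$. By \eqref{eq:descent}, the iterates leave the ball within $C/\eta$ steps. Each step taken from inside the ball lowers $L$ by at least $\|\Delta\omega\|/(8K)$, so the total decrease is at least $c_1\eps/(8K)$. Finally, $L_0\le\log2+C\|w^{(0)}\|/\sqrt\eps$, which proves the second claim.
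\end{proof}

\subsection{Proof of Theorem~\ref{thm:example}}\label{app:example}

Part 1 uses the following variant of the correlation bound of \citet{cao2023}. It is proved in Appendix~\ref{app:technical}.

\begin{lemma}\label{lem:corr}
If $N(r)=r$ and $\theta\in[2,6]$, then $AE\ge c(1-\bar m^2)^2$ for an absolute constant $c>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Constants are absolute unless they carry a subscript $\eps$.

\medskip\noindent\textbf{Properties of the data.}
We use Corollary 5.35 of \citet{vershynin2010}: for $d_1\ge d_2$, with probability at least $1-2e^{-\tau^2/2}$, all singular values of a $d_1\times d_2$ standard Gaussian matrix are within $\sqrt{d_2}+\tau$ of $\sqrt{d_1}$.

The vectors $y_i\xi_i^{(p)}$ are $2d$ independent standard Gaussian vectors in $u^\perp$, which has dimension $d-1$. On this space, $2dV$ has the law of the Gram matrix of a $(2d-1)\times(d-1)$ standard Gaussian matrix. The $(d-1)\times n$ matrix with columns $2(z_i-u)$ is also standard Gaussian, and $n=d/2$. So with probability at least $1-Ce^{-cd}$, we have $\lambda_{\max}(\Sigma)\le C$ and $V\succeq cI$ on $u^\perp$, and the last matrix has smallest singular value at least $c\sqrt n$. The last property gives a vector $w^\sharp\perp u$ with $\la w^\sharp,z_i\ra=1$ for all $i$ and $\|w^\sharp\|\le C$. We work on this event.

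Write $w=bu/\mu+w_\perp$ with $w_\perp\perp u$, so that $w=\mu b\,w^*+w_\perp$. Then
\begin{align}\label{eq:geometry}
\big|r-\mu|b|\big|\le C\|w_\perp\|,\qquad r^2(1-\bar m^2)\ge c\|w_\perp\|^2.
\end{align}
These imply $c\mu\|w\|\le r\le C\|w\|$. If $\Phi$ is the standard normal distribution function and $\gamma\ne0$, then
\begin{align}\label{eq:err}
\err(w,\gamma)=\Phi\big(-2\,\sign(\gamma)\,\mu b/\|w_\perp\|\big).
\end{align}

\medskip\noindent\textbf{Exact BN.}
Since $|\Delta\gamma|\le4\eta$, we have $\theta\in[2,6]$ up to iteration $T$. As $\kappa=0$, the update of $w$ is orthogonal to $w$, so $\|w\|$ is nondecreasing. Also $\|A\hat z\|\le\sqrt{\lambda_{\max}(\Sigma)}$ and $|A\hat m|\le1$, so $\|\nabla_wL\|\le C/r\le C/\mu^2$. Therefore, for $t\le T$,
\begin{align}\label{eq:normconst}
\mu^2\le\|w\|^2\le\mu^2+CT\eta^2\mu^{-4}\le\mu^2+C\mu^5.
\end{align}
In particular $r\le C\mu$. By Lemmas~\ref{lem:gradient} and \ref{lem:corr},
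\begin{align*}
\Delta b=\mu\beta E=\mu\eta\theta AE/r\ge c\eta(1-\bar m^2)^2.
\end{align*}
So $b$ is nondecreasing. Its total increase is at most $C\mu$, and $\eta T\ge1/16$. Hence $(1-\bar m^2)^2\le C\mu$ at some iteration $t_1<T$.

At that iteration, \eqref{eq:geometry} gives $\|w_\perp\|\le C\mu^{1/4}r$ and $r\le\mu|b|+C\mu^{1/4}r$. For large $d$, it follows that $r\le C\mu^2$ and $\|w_\perp\|\le C\mu^{9/4}$, so $|b|\ge0.9\mu$. Since $b\ge b^{(0)}\ge-\mu/2$, in fact $b\ge0.9\mu$.

By \eqref{eq:normconst} and the monotonicity of $b$, at iteration $T$ we still have $b\ge0.9\mu$ and $\|w_\perp\|^2\le C\mu^{9/2}+C\mu^5$. Thus $\|w_\perp\|/(\mu b)\le C\mu^{1/4}$, and \eqref{eq:err} gives the bound on the test error. Moreover $\|w/r-w^*\|_\Sigma\le C\mu^{1/4}$, so $L_T\le\ell(2)+C\mu^{1/4}\le1/2$.

\medskip\noindent\textbf{Stabilized BN.}
Lemma~\ref{lem:norm} applies with an absolute constant $K$. Suppose that $L_t\le1/2$, and put $\lambda=\log(1/L_t)\ge\log2$. Since $e^x-1\le\sqrt x$ on $(0,1/2]$, the first inequality in \eqref{eq:jensen} gives $|\theta|h\ge\lambda/2$. Hence $r\ge\sqrt\eps\,h\ge c\sqrt\eps\,\lambda/Q_t$. Using $|b|\le Q_t$, \eqref{eq:Q} and \eqref{eq:losslower}, we obtain
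\begin{align*}
\frac{\mu|b|}r\le\frac{C\mu Q_t^2}{\sqrt\eps\,\lambda}\le\frac{C\mu}{\sqrt\eps}(\lambda+\Lambda^4)\le\frac{C\mu}{\sqrt\eps}\big(\log(t+1)+\Lambda^4\big).
\end{align*}
If the right side exceeds $1/2$, the claimed bound is trivial. Otherwise \eqref{eq:geometry} gives $\|w_\perp\|\ge cr$, and the bound follows from \eqref{eq:err} and $\Phi(-x)\ge1/2-|x|$.

Finally, let $\gamma^{(0)}=1$ and $\|w^{(0)}\|\le c\eps^{3/2}$. Lemma~\ref{lem:global} gives \eqref{eq:converges}, so the test error tends to zero. Together with \eqref{eq:jensen}, it also gives $|\gamma|\ge c_\eps$ after $C/\eta$ steps. We have $\ell(F)\le2|\ell'(F)|+\max\{-F,0\}$, and at most $2nA$ of the $F_i$ are negative. So $L\le2A+|\theta|\sqrt{2A}$ by the Cauchy--Schwarz inequality. While $L>1/2$, we therefore have $A\ge c/Q^2$, and $Q\le C\Lambda^2$ by \eqref{eq:Q}. Then \eqref{eq:gradlower} gives $\|\nabla L\|\ge c_\eps\Lambda^{-6}$. By \eqref{eq:descent}, this can last for at most $C_\eps\eta^{-1}\Lambda^{12}$ steps.
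\end{proof}

\section{Proofs of Technical Lemmas}\label{app:technical}

\subsection{Proof of Lemma~\ref{lem:delta}}

\begin{proof}
Let $s_i=\la s,z_i-\bar z\ra$. Then $\sum_is_i=0$ and $F_i-F_j=s_i-s_j$. Since the vectors $z_i-\bar z$ span $\cU_1$, we have $c\|s\|\le\max_is_i-\min_is_i\le C\|s\|$. On $F\ge0$, the derivative of $\log|\ell'(F)|$ lies in $[-1,-1/2]$, and it tends to $-1$ as $F\to\infty$.

It follows that $|\log(\pi_i/\pi_j)|\le C\|s\|$. Hence $\sum_i|\pi_i-1/n|\le C\min\{1,\|s\|\}$, which gives the first bound. For the second bound, write
\begin{align*}
\la\delta,s\ra=\sum_i\pi_is_i=\frac1{2n}\sum_{i,j}(\pi_i-\pi_j)(s_i-s_j).
\end{align*}
Every term is nonpositive. Choose $i$ with $s_i$ minimal and $j$ with $s_j$ maximal. Then $\pi_i\ge1/n$ and $\pi_j\le\pi_ie^{-c\|s\|}$, so this term alone gives the bound.

In the limit considered, $\log(\pi_i/\pi_j)=-(s_i-s_j)+o(\|s\|)$. Therefore $n\pi_i=1-s_i+o(\|s\|)$, and $\delta=\sum_i\pi_i(z_i-\bar z)=-Bs+o(\|s\|)$.
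\end{proof}

\subsection{Proof of Lemma~\ref{lem:track}}

\begin{proof}
Let $e_t=\|X_t-M^{-1}b\|$ and $c=\lambda_{\min}(M)/2$. For any $\zeta>0$ and large $t$, we have $e_{t+1}\le(1-c\alpha_t)e_t+c\alpha_t\zeta$. Thus $\max\{e_t-\zeta,0\}$ is multiplied by at most $1-c\alpha_t$ at each step. It tends to zero because $\sum_t\alpha_t=\infty$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:corr}}

\begin{proof}
Let $\sigma(m)=1/(1+e^{\theta m})$ and $e_i=1-\bar mm_i$, so that $AE=n^{-1}\sum_i\sigma(m_i)e_i$. At least three quarters of the $m_i$ are at most $2$, so $A\ge c_0$ for an absolute constant $c_0>0$. If $\bar m\ge0$, then $\hat m\le\bar m$ gives $AE\ge c_0(1-\bar m^2)$. If $-c_0/2\le\bar m<0$, then $AE\ge A-|\bar m|\ge c_0/2$.

In the remaining case, let $m_*=1/\bar m\in[-2/c_0,-1]$ and $\chi(m)=m/\sigma(m)$. Define
\begin{align*}
\varphi(m)=\frac{m_*\sigma(m)-m\sigma(m_*)}{m_*-m}=\sigma(m)\sigma(m_*)\,\frac{\chi(m_*)-\chi(m)}{m_*-m}.
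\end{align*}
Since $\chi'(m)=1+(1+\theta m)e^{\theta m}\ge1-e^{-2}$, the function $\varphi$ extends to a positive continuous function of $(m,m_*,\theta)$. As $|m|\to\infty$, it tends to $\sigma(m_*)\ge1/2$, uniformly over the compact range of $(m_*,\theta)$. Hence $\varphi\ge c$ for an absolute constant $c>0$.

By the definition of $\varphi$, we have $\sigma(m_i)=\varphi(m_i)e_i+\sigma(m_*)\bar mm_i$. Therefore
\begin{align*}
AE=\frac1n\sum_i\varphi(m_i)e_i^2+\sigma(m_*)\bar m^2\Big(1-\frac1n\sum_im_i^2\Big)\ge c\Big(\frac1n\sum_ie_i\Big)^2=c(1-\bar m^2)^2,
\end{align*}
as claimed.
\end{proof}

\end{document}
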